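\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\n}[1]{\Vert #1\Vert}

\begin{document}
\title{A Short Convergence Proof for Model-Parallel ADMM based on Vanishing Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parallel deep learning Alternating Direction Method of Multipliers (pdADMM) of Wang, Chai, Cheng and Zhao updates all layers of a neural network at once. Their main theorem states that, for a large penalty parameter, the iterates have a limit point and every limit point is critical. Its proof uses eight lemmas, the longest of which estimates a subgradient of the augmented Lagrangian block by block. In this paper, we prove the theorem from two short lemmas, without that estimate. The bias update makes the affine residual of each layer equal to the last step of its pre-activation. It follows that all residuals and multipliers are zero at a limit point, and criticality is obtained by completing a square. The argument allows a smaller penalty parameter, recovers the $o(1/k)$ rate, and shows that in this formulation the limit points are global minimizers.
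\end{abstract}

\section{Introduction}
The Alternating Direction Method of Multipliers (ADMM) offers a way to train a neural network without backpropagation: the hidden activations become variables, and training splits into small subproblems \cite{taylor,dladmm}. Wang et al.\ \cite{pdadmm} gave each layer its own copy of its input, so that the subproblems of different layers can be solved in parallel. Their main result about this algorithm, pdADMM, is \cite[Theorem 2]{pdadmm}. Suppose that the activations are $S$-Lipschitz, the objective is coercive, and the penalty parameters satisfy
\begin{equation}\label{eq:old}
\rho>\max\big(4\nu S^2,\ (\sqrt{17}+1)\nu/2\big).
\end{equation}
Then, from any starting point, the iterates have a limit point, and every limit point is critical.

The hardest part of the proof is the passage from small steps to criticality. In \cite[Lemma 3]{pdadmm}, each partial derivative of the augmented Lagrangian at the end of an iteration is compared with its value when that block was updated. This requires expanding differences of matrix products, uniform bounds on the iterates, and subgradients of the activations.

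We avoid these comparisons by determining the residuals at a limit point: they are all zero. Our contributions are the following:
\begin{itemize}
\item We prove \cite[Theorem 2]{pdadmm} from three residual identities and one descent inequality. The activations are never differentiated, and no subgradient bound is needed.
\item We obtain a stronger conclusion under a weaker condition than \eqref{eq:old}. Every limit point is a global minimizer with zero multiplier, and this part does not use coercivity.
\item We clarify the hypotheses on coercivity and on the step parameters, and explain what changes when several samples share a bias.
\end{itemize}

Section \ref{sec:related} reviews earlier analyses, and Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:conv} contains the proof, with the two lemmas verified in Appendix \ref{app:lemmas}. Section \ref{sec:disc} discusses the hypotheses, and Section \ref{sec:concl} concludes.

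\section{Related Work}\label{sec:related}
\textbf{Convergence analysis of nonconvex ADMM.} Hong et al.\ \cite{hong} expressed the multiplier through the last primal block, paid for the dual ascent with the primal descent, and bounded the Lagrangian below by the objective at a feasible point. Li and Pong \cite{lipong} treated the stationarity of limit points separately from their existence. Wang, Yin and Zeng \cite{wyz} obtained bounded iterates from coercivity over the feasible set. We use all of these ideas, as well as the summability argument for $o(1/k)$ rates found in Deng et al.\ \cite{deng}. Hien and Papadimitriou \cite{hien} allowed surrogate updates and nonlinear constraints. In \cite{hong,lipong,wyz,hien}, the last primal block enters the objective only through smooth terms. Those results do not apply directly to pdADMM, whose last block is coupled to a nonsmooth activation.

\textbf{ADMM for deep learning.} Taylor et al.\ \cite{taylor} trained networks by ADMM, and Wang et al.\ \cite{dladmm} gave the analysis on which \cite{pdadmm} is modeled. The later extension of pdADMM to graphs \cite{pdadmmg} retains Condition \eqref{eq:old} and the subgradient bound. Zeng et al.\ \cite{zeng} and Xu et al.\ \cite{xu} proved convergence of the whole sequence for other ADMM schemes, with smooth activations and regularized weights.

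The closest work is \cite{pdadmm} itself. Our descent and boundedness arguments are condensed forms of its Lemmas 1 and 2, and our multiplier identity is its Lemma 4. Our identity for the affine residual is also implicit in the proof of its Lemma 3, where it serves only to bound the derivative in the bias. To our knowledge, its use to identify the limit points, and so to remove that lemma, is new.

\section{pdADMM Algorithm}\label{sec:alg}
This section restates the problem and the algorithm of \cite{pdadmm} in terms of residuals.

\subsection{Background}
\begin{table}[t]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\ \hline
$W_l,\ b_l$ & Weight matrix and bias of layer $l\le L$.\\
$p_l,\ z_l$ & Input and pre-activation of layer $l\le L$.\\
$f_l,\ q_l,\ u_l$ & Activation, output and multiplier, $l<L$.\\
$s_l=z_l-W_lp_l-b_l$ & Affine residual, $l\le L$.\\
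$v_l=q_l-f_l(z_l)$ & Activation residual, $l<L$.\\
$r_l=p_{l+1}-q_l$ & Constraint residual, $l<L$.\\ \hline
\end{tabular}
\end{table}

The network has $L$ layers and a fixed input $p_1=x\in\mathbb{R}^{n_0}$. The risk $R=R(\cdot\,;y)$ is convex and continuous. Table \ref{tab:notation} lists the variables and defines the residuals $s,v,r$. A letter without a layer index collects all layers, and norms are Euclidean or Frobenius. The training problem and its relaxation, with a parameter $\nu>0$, are as follows.

\begin{problem}\label{prob:1}
Minimize $R(z_L)$ subject to $s=0$ and $p_{l+1}=f_l(z_l)$ for $l<L$.
\end{problem}

\begin{problem}\label{prob:2}
Subject to $r=0$, minimize
\[
F(p,W,b,z,q)=R(z_L)+\tfrac{\nu}{2}\n{s}^2+\tfrac{\nu}{2}\n{v}^2 .
\]
\end{problem}

For $w=(p,W,b,z,q,u)$ and $\rho>0$, the augmented Lagrangian of Problem \ref{prob:2} is
\[
L_\rho(w)=F(p,W,b,z,q)+\langle u,r\rangle+\tfrac{\rho}{2}\n{r}^2 .
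\]

\subsection{The Subproblems}
The iteration $w^k\to w^{k+1}$ performs the following updates in order. Each is parallel over layers and uses the latest values of the other variables. We write $\Delta\xi=\xi^{k+1}-\xi^k$ for any quantity $\xi$.

\noindent\textbf{1. Update $p$, then $W$.} Let $(\xi,\alpha)$ stand for $(p_l,\tau_l^{k+1})$ with $2\le l\le L$, and afterwards for $(W_l,\theta_l^{k+1})$ with $1\le l\le L$. Let $h$ be $L_\rho$ as a function of $\xi$ alone. The step is $\Delta\xi=-\nabla h(\xi^k)/\alpha$, where $\alpha>0$ must pass the test
\begin{equation}\label{eq:test}
h(\xi^{k+1})\le h(\xi^k)+\langle\nabla h(\xi^k),\Delta\xi\rangle+\tfrac{\alpha}{2}\n{\Delta\xi}^2 .
\end{equation}

\noindent\textbf{2. Update $b$.} The step is $\Delta b_l=-\nabla_{b_l}L_\rho/\nu$. Since $\nabla_{b_l}L_\rho=-\nu s_l$, it lands on the exact minimizer
\begin{equation}\label{eq:b}
b_l^{k+1}=z_l^k-W_l^{k+1}p_l^{k+1}.
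\end{equation}

\noindent\textbf{3. Update $z$.} For $l<L$, $z_l^{k+1}$ is any minimizer of $L_\rho+\frac{\nu}{2}\n{z_l-z_l^k}^2$ over $z_l$. The last block $z_L^{k+1}$ minimizes $L_\rho$ over $z_L$.

\noindent\textbf{4. Update $q$.} The block $q_l^{k+1}$ minimizes $L_\rho$ over $q_l$.

\noindent\textbf{5. Update $u$.} Set $u^{k+1}=u^k+\rho r^{k+1}$.

\section{Convergence Analysis}\label{sec:conv}
We begin with the two notions that appear in the main theorem.

\begin{definition}[Coercivity]
$F$ is coercive if it tends to $+\infty$ along every sequence of feasible points whose norms tend to infinity.
\end{definition}

\begin{definition}[Critical Point]
A point $w^*$ is critical if $0\in\partial L_\rho(w^*)$, where $\partial$ is the general subdifferential of \cite[Definition 8.3]{rw}.
\end{definition}

By that definition, regular subgradients are general subgradients. Hence $w^*$ is critical whenever
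\begin{equation}\label{eq:regular}
L_\rho(w)\ge L_\rho(w^*)-o(\n{w-w^*})\quad\text{as }w\to w^*.
\end{equation}
The following assumption is in force throughout this section.

\begin{assumption}\label{ass}
Each $f_l$ is $S$-Lipschitz. The parameters $\tau_l^{k+1}$ stay bounded along every convergent subsequence of $(w^k)$.
\end{assumption}

The condition on $\tau$ is tacit in \cite{pdadmm}, where the constant of Lemma 3 must dominate all $\tau_l^{k+1}$ and all $\theta_l^{k+1}$. Geometric backtracking from a fixed initial value satisfies it, because \eqref{eq:test} holds once $\tau_l^{k+1}\ge\rho+\nu\n{W_l^k}^2$.

In place of \eqref{eq:old}, we need only $\kappa<1$, where
\[
\kappa=\frac{2\nu S^2}{\rho}+\frac{2\nu^2}{\rho(\rho+\nu)} .
\]
Under \eqref{eq:old} we have $\rho>4\nu S^2$ and $\rho>2\nu$, so $\kappa<\frac12+\frac13<1$. For ReLU, the threshold on $\rho$ drops from $4\nu$ to $(\sqrt{17}+1)\nu/2\approx2.56\nu$.

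The first lemma reads the three residuals off the updates.

\begin{lemma}[Residual Identities]\label{lem:res}
For every $k\ge0$,
\[
s^{k+1}=\Delta z,\qquad r^{k+1}=\Delta u/\rho,\qquad v^{k+1}=u^{k+1}/\nu .
\]
\end{lemma}

The second lemma measures the progress of an iteration by
\begin{align*}
D_k={}&\tfrac12\sum\nolimits_{l=2}^L\tau_l^{k+1}\n{\Delta p_l}^2+\tfrac12\sum\nolimits_{l=1}^L\theta_l^{k+1}\n{\Delta W_l}^2\\
&+\tfrac{\nu}{2}\n{\Delta b}^2+\tfrac{\nu}{2}\n{\Delta z}^2+\tfrac{\rho+\nu}{2}\n{\Delta q}^2 .
\end{align*}

\begin{lemma}[Descent]\label{lem:descent}
For every $k\ge1$, we have $\n{\Delta u}^2/\rho\le\kappa D_k$ and
\[
L_\rho(w^k)-L_\rho(w^{k+1})\ge(1-\kappa)D_k .
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}. Summing the descent inequality shows that the steps vanish.

\begin{theorem}[Vanishing Steps]\label{thm:steps}
If $\kappa<1$ and $(w^k)$ has a limit point $w^*$, then $L_\rho(w^k)\to L_\rho(w^*)$ and $\sum_kD_k<\infty$. In particular, $\Delta b,\Delta z,\Delta q,\Delta u\to0$.
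\end{theorem}
\begin{proof}
The values $L_\rho(w^k)$, $k\ge1$, are nonincreasing, and by continuity a subsequence tends to $L_\rho(w^*)$. So the whole sequence does. Now sum the inequalities of Lemma \ref{lem:descent} over $k$.
\end{proof}

We can now prove the main theorem, which contains \cite[Theorem 2]{pdadmm}.

\begin{theorem}[Convergence to a Critical Point]\label{thm:main}
Let $\kappa<1$, as is the case under \eqref{eq:old}, and let $w^0$ be arbitrary.

(a) If $F$ is coercive, then $(w^k)$ is bounded and so has a limit point.

(b) Every limit point $w^*$ is critical and satisfies $p^*_{l+1}=q^*_l$. At $w^*$, the gradients of $L_\rho$ in $p,W,b,q$ vanish and $0\in\partial_zL_\rho$. Moreover, $u^*=0$, and the primal variables of $w^*$ solve Problems \ref{prob:1} and \ref{prob:2} globally.
\end{theorem}
\begin{proof}
(a) The point $\tilde w^k=(p^k,W^k,b^k,z^k,q^k+r^k)$ is feasible, with activation residual $v^k+r^k$. For $k\ge1$ we have $u^k=\nu v^k$, so expanding $\n{v^k+r^k}^2$ gives
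\[
F(\tilde w^k)+\tfrac{\rho-\nu}{2}\n{r^k}^2=L_\rho(w^k)\le L_\rho(w^1).
\]
Here $\rho>\nu$, because $\kappa<1$. By coercivity $\tilde w^k$ is bounded, and then $F(\tilde w^k)$ is bounded by continuity. Hence $r^k$ is bounded, and so are $q^k$ and $u^k=\nu v^k$.

(b) Let $w^k\to w^*$ along a subsequence. Lemma \ref{lem:res} and Theorem \ref{thm:steps} give $s^*=0$ and $r^*=0$. Since $p$ is updated first, its step reads
\[
u_{l-1}^k+\rho r_{l-1}^k-\nu(W_l^k)^Ts_l^k=-\tau_l^{k+1}\Delta p_l\quad(2\le l\le L).
\]
The squared norm of the right side is at most $2\tau_l^{k+1}D_k$, which tends to $0$ along the subsequence. Therefore $u^*=0$, and $v^*=u^*/\nu=0$.

By the update of $z_L$, the vector $-\nu s_L^k$ is a subgradient of the convex function $R$ at $z_L^k$ for $k\ge1$. That is, for all $\zeta$,
\[
R(\zeta)\ge R(z_L^k)-\nu\langle s_L^k,\zeta-z_L^k\rangle .
\]
In the limit, $z_L^*$ minimizes $R$. As all its residuals vanish, $w^*$ solves both problems, and $L_\rho(w^*)=\min R$. Completing the square in $r$, we obtain for every $w$
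\begin{align*}
L_\rho(w)&\ge\min R+\langle u,r\rangle+\tfrac{\rho}{2}\n{r}^2\\
&\ge L_\rho(w^*)-\tfrac{1}{2\rho}\n{u-u^*}^2 .
\end{align*}
This implies \eqref{eq:regular}. Taking $u=u^*$ shows that $w^*$ minimizes $L_\rho$ over the primal variables, which gives the conditions on the individual blocks.
\end{proof}

The rate is another consequence of summability.

\begin{theorem}[Convergence Rate]\label{thm:rate}
If $\kappa<1$ and $(w^k)$ has a limit point, then $\min_{0\le i\le k}D_i=o(1/k)$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:steps},
$\frac k2\min_{0\le i\le k}D_i\le\sum_{i\ge k/2}D_i\to0$.
\end{proof}

The quantity $c_k$ in \cite[Theorem 3]{pdadmm} is the same minimum with smaller positive weights on $\n{\Delta z_l}^2$ and $\n{\Delta q_l}^2$ for $l<L$, namely $\nu/2-2\nu^2S^2/\rho$ and $\rho/2-2\nu^2/\rho-\nu/2$. Hence $c_k=o(1/k)$ as well.

\section{Discussion of the Hypotheses}\label{sec:disc}
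The remarks in this section are not needed for the proofs above.

\subsection{Coercivity}
Replacing $(W_1,b_1)$ by $(W_1+A,\,b_1-Ax)$, for any matrix $A$, changes neither $F$ nor feasibility. Thus the unregularized $F$ is never coercive, and \cite[Theorem 2]{pdadmm}, read literally, is vacuous. Our proof does not exploit this. Part (a) of Theorem \ref{thm:main} retains the intended deduction from bounded sublevel sets, while the other results apply to every run that has a limit point. The existence of a limit point does require some hypothesis. By part (b), there is none if $R$ does not attain its infimum.

\subsection{Step Parameters}
The condition on $\tau$ cannot be dropped from part (b). Take $L=2$, scalar variables, $f_1\equiv0$ and $R(t)=t^2$. Start from $W=b=z=0$, $p_2=q_1=1$ and $u_1=\nu$. Then $W,b,z$ stay zero, every $\tau\ge\rho$ passes \eqref{eq:test}, and
\[
u_1^k=\nu q_1^k,\qquad q_1^{k+1}=(\rho p_2^{k+1}+\nu q_1^k)/(\rho+\nu).
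\]
With $\tau=\rho$ we get $q_1^{k+1}=\rho q_1^k/(\rho+\nu)$, and the iterates converge to the critical point $0$. Suppose instead that $\tau_2^{k+1}$ is so large that $|\Delta p_2|\le2^{-k-2}$ for all $k$. Then $p_2^k$ and $q_1^k$ tend to a common limit $c\ge\frac12$, at which $\nabla_{p_2}L_\rho=\nu c\ne0$.

\subsection{Several Samples}
The problem in \cite{pdadmm} is stated for an input vector, so that $b_l$ has the same shape as $z_l$. This gives \eqref{eq:b}, and it is the reason for global optimality, which should not be expected when $N>1$ samples share a bias. In that variant the curvature in $b_l$ is $N\nu$, whereas the update and the proof in \cite{pdadmm} use $\nu$. Appendix \ref{app:shared} shows that, with the bias step adjusted, limit points are still critical.

\section{Conclusion}\label{sec:concl}
In pdADMM, the affine and constraint residuals are multiples of steps of the algorithm, and the activation residual is a multiple of the dual variable. The descent inequality sends the first two to zero, and the input update then forces the third to vanish at any limit point. This proves convergence to a critical point without a subgradient bound, and for a wider range of penalty parameters.

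\appendices
\section{Proofs of the Lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:res}]
By \eqref{eq:b}, $W_l^{k+1}p_l^{k+1}+b_l^{k+1}=z_l^k$, which gives the first identity. The second is the update of $u$. The optimality of $q^{k+1}$ reads $\nu v^{k+1}=u^k+\rho r^{k+1}$, and the right side is $u^{k+1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
The update of each primal block $\xi$ lowers $L_\rho$ by at least the term $\frac{\alpha}{2}\n{\Delta\xi}^2$ that $\xi$ contributes to $D_k$:
\begin{itemize}
\item For $p_l$ and $W_l$, substitute $\nabla h(\xi^k)=-\alpha\Delta\xi$ in \eqref{eq:test}.
\item For $b_l$, $z_L$ and $q_l$, the update minimizes an $\alpha$-strongly convex function, with $\alpha=\nu$, $\nu$ and $\rho+\nu$, respectively.
\item For $z_l$ with $l<L$, compare the minimizer with the candidate $z_l^k$.
\end{itemize}
Within each update $L_\rho$ separates over layers, so the total decrease is at least $D_k$. The dual update then raises $L_\rho$ by $\langle\Delta u,r^{k+1}\rangle=\n{\Delta u}^2/\rho$. For $k\ge1$, Lemma \ref{lem:res} gives $\Delta u=\nu\Delta v$. By Lipschitz continuity and the Cauchy--Schwarz inequality,
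\begin{align*}
\n{\Delta u}^2&\le\nu^2\big(S\n{\Delta z}+\n{\Delta q}\big)^2\\
&\le\nu^2\Big(\frac{S^2}{\nu}+\frac1{\rho+\nu}\Big)\cdot2D_k=\rho\kappa D_k .\qedhere
\end{align*}
\end{proof}

\section{A Variant with Shared Biases}\label{app:shared}
Let $p_l,z_l,q_l,u_l$ have $N$ columns, let $s_l=z_l-W_lp_l-b_l\mathbf{1}^T$, and let the bias step be the exact minimization $\Delta b_l=-\nabla_{b_l}L_\rho/(N\nu)$. Assume that each $f_l$ is $S$-Lipschitz, that $\kappa<1$, and that all $\tau_l^k,\theta_l^k$ lie in a compact subset of $(0,\infty)$. The identity $s^{k+1}=\Delta z$ was used only for Theorem \ref{thm:main}(b), so Lemma \ref{lem:descent} and Theorems \ref{thm:steps}, \ref{thm:main}(a) and \ref{thm:rate} hold with the same proofs. We show that every limit point $w^*$ is critical by passing to the limit in the updates, as in \cite{hong}.

Theorem \ref{thm:steps} now gives $\Delta w\to0$. Hence, along a subsequence with $w^k\to w^*$, all intermediate points of the iteration tend to $w^*$. Write $a=(p,W,b,q,u)$. Each block $\xi$ of $a$ is updated by $\alpha\Delta\xi=-\nabla_\xi L_\rho$, where $\alpha$ is $\tau_l^{k+1}$, $\theta_l^{k+1}$, $N\nu$, $\rho+\nu$ or $-1/\rho$, respectively. The gradient $\nabla_aL_\rho$ is a polynomial in $w$ and the $f_l(z_l)$, so it is locally Lipschitz. Therefore $\nabla_aL_\rho(w^*)=0$, which includes $r^*=0$, and the mean value theorem gives
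\[
L_\rho(a,z)=L_\rho(a^*,z)+O(\n{w-w^*}^2).
\]
Comparing $z^{k+1}$ with an arbitrary $z$ in its subproblem and taking the limit gives
\[
L_\rho(w^*)\le L_\rho(a^*,z)+\tfrac{\nu}{2}\n{z-z^*}^2 .
\]
Thus $0\in\partial_zL_\rho(w^*)$, and the two displays together imply \eqref{eq:regular}. \hfill$\square$

\end{document}
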